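\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\parab}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\gps}{\textsc{gps}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\let\hat\widehat

\title{On the Unbiasedness of Graph Priority Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Priority Sampling (\gps), due to Ahmed, Duffield, Willke and Rossi, keeps $m$ edges of a stream using weights that depend on the evolving sample. Its main theorem says that the product of the edge estimators over a subgraph $J$ is a martingale, and so is unbiased. We give a short proof. Fix the random numbers of the edges outside $J$ and run the sampler while forbidding it to discard an edge of $J$. This run determines a box, and $J$ survives in the real run exactly when its own random numbers lie in that box. The estimator is the indicator of the box divided by its volume. The martingale property follows by integration, for a filtration larger than the original one. We deduce the unbiasedness of in-stream snapshots and covariance estimators, and the same argument covers weights that change over time. We also show by an example that snapshots with several stopping times need a stronger hypothesis than the one originally stated.
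\end{abstract}

\section{Introduction}

A reservoir sample of a graph stream is more useful when it favors edges that form triangles, or other patterns of interest, with edges already stored. \gps\ \cite{gps} achieves this by computing the weight of each arriving edge from the current sample. It estimates the presence of a subgraph by multiplying inverse-probability estimators of its edges. The counting methods of \cite{gps} all rest on the unbiasedness of this product.

Two kinds of dependence stand in the way of a proof. Edges compete for a fixed number of places, and the fate of one edge changes the weights of later ones. Earlier proofs handle both by following conditional probabilities through the stream, one arrival at a time. We instead describe the survival event exactly, using a modified run of the sampler. The only probability that we then need is the volume of a box.

\parab{Contributions.}
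\begin{itemize}
\item \emph{Subgraph Estimation.} We prove the subgraph estimation theorem \cite[Theorem~2]{gps}, which includes the single-edge theorem, from one deterministic comparison of two runs (Sec.~\ref{sec:gps}). It covers all the weight rules of \cite{gps} and all subgraphs that fit in the reservoir.
\item \emph{In-Stream Estimation.} We derive the snapshot theorem \cite[Theorem~4]{gps} for a common stopping time, and for separate stopping times determined by the sampling history. For separate stopping times of the filtration named in \cite{gps}, we give a counterexample. The algorithms of \cite{gps} are unaffected (Sec.~\ref{sec:instream}).
\item \emph{Changing Weights.} The argument also proves the unbiasedness of the later Adaptive Priority Sampling scheme \cite{aps} (Sec.~\ref{sec:changing}).
\end{itemize}
Section~\ref{sec:ante} credits the ideas we build on, Section~\ref{sec:related} compares proofs, and Section~\ref{sec:conc} concludes. All proofs are in Section~\ref{sec:proofs}. Theorem numbers in \cite{gps} refer to its first arXiv version.

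\section{Antecedents to This Work}\label{sec:ante}

\parab{Priority Sampling.} Duffield, Lund and Thorup \cite{dlt} treat fixed weights. They prove unbiasedness by conditioning on the threshold set by the other items, and they show that distinct estimators are uncorrelated. Daliri et al.\ \cite{simple} give a concise account.

\parab{Rank Conditioning.} Cohen and Kaplan \cite[Lemma~4.2]{ck} fix the threshold set by the items outside a pair, which makes the two inclusions independent. They note that this extends to larger products. With fixed weights, our proof reduces to theirs. With adaptive weights, the priorities outside $J$ depend on the random numbers inside $J$, so their argument does not apply as it stands.

\parab{Threshold Recalibration.} Ting \cite{ting} replaces an adaptive threshold by its infimum over the random numbers of a chosen subset. For monotone rules, this gives the subset the best possible priorities. That is the closest precursor of our modified run. In \gps, losing one edge of $J$ can lower the weight of another, so the infimum need not be the threshold in use when $J$ survives. We therefore compare entire runs, including their weights.

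\section{Graph Priority Sampling}\label{sec:gps}

\subsection{Framework}

\parab{Notation and Algorithm.} Edges are named $1,2,\dots$ in their fixed order of arrival, and $[t]=\{1,\dots,t\}$. A subgraph is a finite set $J$ of edges. Put $J_t=J\cap[t]$ and $S_{J,t}=I(J\subset[t])$, where $I$ denotes an indicator. Let $u_1,u_2,\dots$ be independent and uniform on $(0,1]$. Write $u_J$ and $u_{-J}$ for the coordinates inside and outside $J$.

The reservoir has capacity $m\ge1$ and starts as $\hat K_0=\emptyset$. Step $t$ is as follows.
\begin{enumerate}
\item Give edge $t$ a weight $w_t$ and the priority $r_t=w_t/u_t$. Form the candidate set $\hat K'_t=\hat K_{t-1}\cup\{t\}$.
\item If $t>m$, discard the candidate $d_t$ of lowest priority and put $z_t=r_{d_t}$. If $t\le m$, discard nothing and put $d_t=z_t=0$. The remaining candidates form $\hat K_t$.
\end{enumerate}
Ties have probability zero and are broken by index. Put $z_t^*=\max_{s\le t}z_s$, with $z^*_0=0$. The lowest priority in a full reservoir never decreases, so
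\begin{equation}\label{eq:above}
r_i\ge z_t^*\qquad\text{for all } i\in\hat K_t .
\end{equation}

\parab{Weights.} The \emph{history} is $H_t=(d_s,z_s)_{s\le t}$. We allow any weights
\[
w_t=W_t(H_{t-1}),\qquad W_t \text{ measurable with values in }(0,\infty).
\]
Thus $H_t$ determines all samples, weights and thresholds through time $t$. This is the measurability hypothesis of \cite[Theorem~1]{gps}, whose $\sigma$-algebra before an arrival records the earlier selections and thresholds. Edge attributes may be built into $W_t$.

\parab{Estimators.} For $i\le t$ define
\[
p_{i,t}=\min\{1,w_i/z_t^*\},\qquad \hat S_{i,t}=I(i\in\hat K_t)/p_{i,t},
\]
where $w_i/0=\infty$. For $i>t$ put $\hat S_{i,t}=0$. The subgraph estimator is $\hat S_{J,t}=\prod_{j\in J}\hat S_{j,t}$. We also use the product over the edges that have arrived,
\[
M_{J,t}=\prod_{j\in J_t}\hat S_{j,t}=\frac{I(A_{J,t})}{\prod_{j\in J_t}p_{j,t}},
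\qquad A_{J,t}=\{J_t\subset\hat K_t\}.
\]
Then $M_{J,0}=1$ and $\hat S_{J,t}=S_{J,t}M_{J,t}$. The survival events $A_{J,t}$ decrease in $t$, because a discarded edge never returns.

\subsection{The Subgraph Martingale}

We use three filtrations, each completed by null sets.
\begin{itemize}
\item $\cH_t=\sigma(H_t)$ records the history.
\item $\cG_{J,t}$ consists of the events that agree on $A_{J,t}$ with an event determined by $u_{-J}$. It reveals $u_{-J}$ at the outset, and reveals everything once an edge of $J$ is discarded.
\item $\cF_{J,t}$, for $t\ge\max J$, is the filtration of \cite{gps}. Put $z_{L,s}=\min\{r_k:k\in\hat K'_s\setminus L\}$, with $\min\emptyset=\infty$. Then $\cF_{J,t}$ is generated, over the discard steps $m<s\le t$, by $z_{J,s}$ and the events
\[
\{r_j>z_{J,s}\}\quad(j\in J),\qquad \{r_k>z_{J\cup\{k\},s}\}\quad(k\in[s]\setminus J).
\]
(The last threshold is printed as a maximum in \cite{gps}. We read it as a minimum, as in the single-edge definition there.)
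\end{itemize}

\begin{theorem}[Subgraph Estimation]\label{thm:main}
Let $|J|\le m$.
\begin{itemize}
\item[(i)] $\{M_{J,t}:t\ge0\}$ is a martingale of mean one for both $\cG_J$ and $\cH$. Hence $\E[\hat S_{J,t}]=S_{J,t}$ for all $t\ge0$.
\item[(ii)] $\{\hat S_{J,t}:t\ge\max J\}$ is a martingale for $\cF_J$.
\item[(iii)] If $\cJ$ is a family of subgraphs with at most $m$ edges each, then $\sum_{J\in\cJ,\,J\subset\hat K_t}\hat S_{J,t}$ is an unbiased estimator of $|\{J\in\cJ:J\subset[t]\}|$.
\end{itemize}
\end{theorem}

The condition $|J|\le m$ is implicit in \cite{gps}. It is necessary, since otherwise $\hat S_{J,t}$ is identically zero.

\section{In-Stream Estimation}\label{sec:instream}

\subsection{Snapshots}

A snapshot freezes the estimator of each edge $j\in J$ at a time $T_j$, where $j\le T_j\le\infty$. Writing $\wedge$ for the minimum, its value is
\[
\hat S^T_{J,t}=\prod_{j\in J}\hat S_{j,T_j\wedge t}.
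\]

\begin{theorem}[Snapshot Estimation]\label{thm:snap}
Let $|J|\le m$. Suppose that either
\begin{itemize}
\item[(i)] each $T_j$ is a stopping time of $\cH$, or
\item[(ii)] all $T_j$ equal one stopping time $T\ge\max J$ of $\cF_J$.
\end{itemize}
Then $\{\hat S^T_{J,t}:t\ge\max J\}$ is a martingale for the respective filtration, and $\E[\hat S^T_{J,t}]=S_{J,t}$ for all $t\ge0$. Sums of such snapshots are therefore unbiased estimators of subgraph counts.
\end{theorem}

Case (i) includes deterministic times, which are the ones used for in-stream triangle and wedge counting in \cite{gps}. It also includes the first time a given pattern appears in the sample after $J$ has arrived.

\parab{A Necessary Correction.} As printed, \cite[Theorem~4(i)]{gps} allows separate stopping times of $\cF_J$. That statement is false. Take $m=2$, unit weights and $J=\{1,2\}$. Since $z_{J,3}=r_3$, the event $E=\{u_2<u_3<u_1\}$ belongs to $\cF_{J,3}$. Let $T_1=2$, and let $T_2=4$ on $E$ and $T_2=3$ otherwise. As $\hat S_{1,2}=1$,
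\[
\hat S^T_{J,4}=\hat S_{2,3}+I(E)\,(\hat S_{2,4}-\hat S_{2,3}).
\]
On $E$, edge $2$ survives both discards, with $\hat S_{2,3}=1/u_1$ and $\hat S_{2,4}=1/\min\{u_1,\max\{u_3,u_4\}\}$. Using $\E[\hat S_{2,3}]=1$ and integrating out $u_2$ gives
\[
\E[\hat S^T_{J,4}]
=1+\int_0^1\!\!\int_0^{u_1}\!\!\int_0^{u_1}u_3\Big(\frac1{\max\{u_3,u_4\}}-\frac1{u_1}\Big)\,du_4\,du_3\,du_1
=\frac{13}{12}.
\]
The bias arises because $T_2$ compares the priorities of two edges that are still stored.

\subsection{Covariance Estimation}

Let $X_1,X_2$ be snapshots of $J_1,J_2$ with stopping times of $\cH$, evaluated at a time $t\ge\max(J_1\cup J_2)$. Let $X_\vee$ be the snapshot of $J_1\cup J_2$ that keeps these stopping times, using the later one on each shared edge. The following recovers the covariance estimator of \cite{gps}. Post-stream estimation is the case where all stopping times are infinite.

\begin{cor}[Covariance Estimation]\label{cor:cov}
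If $|J_1\cup J_2|\le m$, then $X_1X_2-X_\vee$ is nonnegative and has expectation $\mathrm{Cov}(X_1,X_2)\in[0,\infty]$. In particular, $X_1(X_1-1)$ is unbiased for $\mathrm{Var}(X_1)$.
\end{cor}

\subsection{Changing Weights}\label{sec:changing}

Adaptive Priority Sampling \cite{aps} also revises the weights of stored edges. At step $s$, candidate $i$ has a positive weight $w_{i,s}$ determined by $H_{s-1}$, and priority $w_{i,s}/u_i$. Its estimator uses
\[
p_{i,t}=\min\Big\{1,\ \min_{i\le s\le t}w_{i,s}/z_s\Big\}.
\]

\begin{cor}[Changing Weights]\label{cor:aps}
Theorem~\ref{thm:main}(i) and (iii), Theorem~\ref{thm:snap}(i) and Corollary~\ref{cor:cov} hold for this sampler.
\end{cor}

\section{Related Work}\label{sec:related}

\parab{The Original Proof.} The argument in \cite{gps} has a measurability lemma, followed by a computation of ratios of conditional survival probabilities for one edge. The product theorem is said to follow similarly, and its details are omitted. Snapshots are treated by expanding a product of increments over subsets of $J$.

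\parab{Later Proofs.} The most direct earlier treatment of adaptive products that we know is that of Ahmed and Duffield \cite[Theorem~1]{aps}. It has four parts. An induction on time shows that the variables $u_j$, $j\in J$, remain independent and uniform on suitable intervals, given survival and the thresholds. The next two parts derive one-step survival probabilities and the mean of an auxiliary estimator. The last identifies that estimator with the real one. Related conditioning arguments for repeated edges appear in \cite{tns}.

The intervals in \cite{aps} correspond to the sides of our box. The simplification is that we construct them from $u_{-J}$ alone. Conditioning on $u_{-J}$ leaves the law of $u_J$ unchanged, so there is no conditional distribution to carry from step to step. The only induction left is the deterministic observation that two runs agree until their discard rules first disagree.

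\section{Conclusion}\label{sec:conc}

Once the random numbers outside a subgraph are fixed, its \gps\ estimator is the normalized indicator of a box. This gives unbiasedness and the martingale property together. Since all subgraphs share the history filtration, the results on snapshots and covariances follow as well.

\section{Proofs of Theorems}\label{sec:proofs}

Fix $J$ with $|J|\le m$. The \emph{protected run} uses the same weight rules and random numbers as the real run, but at each step $t>m$ it discards the lowest-priority candidate \emph{outside $J$}. There is one, since there are $m+1$ candidates. Mark the quantities of this run with $\circ$. It never consults $u_J$, so its history $H_t^\circ$ and the positive numbers $p^\circ_{j,t}=\min\{1,w_j^\circ/z_t^{*\circ}\}$ are functions of $u_{-J}$ alone.

\begin{lemma}[Survival Box]\label{lem:box}
On $A_{J,t}$ we have $H_t=H_t^\circ$. Moreover, almost surely,
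\begin{equation}\label{eq:box}
M_{J,t}=\prod_{j\in J_t}\frac{I(u_j<p^\circ_{j,t})}{p^\circ_{j,t}}.
\end{equation}
\end{lemma}

\begin{proof}
Equal histories give equal candidates and weights at the next step. So the two runs coincide until the real run first discards an edge of $J$.

Suppose this has not happened by time $t$, that is, $A_{J,t}$ occurs. Then $H_t=H_t^\circ$, and \eqref{eq:above} gives $u_j\le p_{j,t}=p^\circ_{j,t}$ for every $j\in J_t$.

Suppose instead that it first happens at step $s\le t$, to the edge $j\in J_t$. Both runs have the same candidates and weights at step $s$, and $j$ has the lowest priority. Hence $w_j^\circ/u_j\le z_s^\circ\le z_t^{*\circ}$, which gives $u_j\ge p^\circ_{j,t}$.

The equalities $u_j=p^\circ_{j,t}$ have probability zero, since $p^\circ_{j,t}$ is independent of $u_j$. Apart from them, the two sides of \eqref{eq:box} agree in the first case and both vanish in the second.
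\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Integrating \eqref{eq:box} over $u_J$ gives $\E[M_{J,t}\mid u_{-J}]=1$. Let $Y$ be the indicator of an event in $\cG_{J,s}$, so that $Y=y(u_{-J})$ on $A_{J,s}$ for some indicator $y$. For $t\ge s$, the variable $M_{J,t}$ vanishes outside $A_{J,s}$, and so
\[
\E[Y M_{J,t}]=\E[y(u_{-J})M_{J,t}]=\E[y(u_{-J})].
\]
The right side does not depend on $t$, which is the martingale identity. Finally, $M_{J,t}$ is $\cH_t$-measurable, and $\cH_t\subset\cG_{J,t}$ by Lemma~\ref{lem:box}. So $M_J$ is a martingale for both filtrations.

(ii) For $t\ge\max J$ we have $\hat S_{J,t}=M_{J,t}$. By (i) and the tower property, it suffices to check that $\cF_{J,t}\subset\cG_{J,t}$ and that $M_{J,t}$ is $\cF_{J,t}$-measurable. Let $s$ range over $m<s\le t$, and exclude ties.

On $A_{J,t}$ we have $z_{J,s}=z_s$, and all the events $\{r_j>z_{J,s}\}$, $j\in J$, occur by \eqref{eq:above}. The other generators of $\cF_{J,t}$ are functions of $H_t$ and $u_{-J}$. Lemma~\ref{lem:box} now gives the inclusion.

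Off $A_{J,t}$, a discarded $j\in J$ fails its comparison with $z_{J,s}$, so $A_{J,t}\in\cF_{J,t}$. On $A_{J,t}$ the generators determine $H_t$ step by step: $z_s=z_{J,s}$, and $d_s$ is the only $k\in\hat K'_s\setminus J$ with $r_k<z_{J\cup\{k\},s}$. Thus they determine $M_{J,t}$.

(iii) Sum (i) over $\cJ$, noting that $\hat S_{J,t}=0$ unless $J\subset\hat K_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snap}]
For $t<\max J$, both $\hat S^T_{J,t}$ and $S_{J,t}$ are zero. Case (ii) is the martingale of Theorem~\ref{thm:main}(ii) stopped at $T$.

For case (i), put $Z_t=\prod_{j\in J}M_{\{j\},T_j\wedge t}$. Then $Z_0=1$, and $Z_t=\hat S^T_{J,t}$ for $t\ge\max J$. Fix $t$. The set $L=\{j\in J:T_j>t\}$ and the frozen factor $C=\prod_{j\in J\setminus L}M_{\{j\},T_j}\ge0$ are $\cH_t$-measurable, and
\[
Z_t=C\,M_{L,t},\qquad Z_{t+1}=C\,M_{L,t+1}.
\]
Applying Theorem~\ref{thm:main}(i) to each of the finitely many values of $L$ gives $\E[Z_{t+1}\mid\cH_t]=Z_t$. Hence $Z$ is a martingale of mean one.
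\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
By Theorem~\ref{thm:snap}, each of $X_1$, $X_2$ and $X_\vee$ has mean one. So $\E[X_1X_2-X_\vee]=\E[X_1X_2]-1=\mathrm{Cov}(X_1,X_2)$. The product $X_1X_2$ equals $X_\vee$ times the estimators of the shared edges, each frozen at the earlier of its two times. If $X_\vee>0$, those edges were in the sample at the earlier times, so each extra factor is at least one. Thus $X_1X_2\ge X_\vee$. For the variance, take two copies of the same snapshot.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aps}]
Define the protected run as before, and compute $p^\circ_{j,t}$ from its history by the new formula. On $A_{J,t}$ the runs coincide, and each $j\in J_t$ satisfies $u_j\le w_{j,s}/z_s$ for $j\le s\le t$. Hence $u_j\le p^\circ_{j,t}$. If instead $j$ is the first edge of $J$ to be discarded, at step $s\le t$, then $u_j\ge w^\circ_{j,s}/z_s^\circ\ge p^\circ_{j,t}$. So Lemma~\ref{lem:box} holds, and the proofs of the listed statements apply unchanged.
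\end{proof}

\begin{thebibliography}{9}

\bibitem{aps}
N.~K. Ahmed and N.~Duffield.
Adaptive shrinkage estimation for streaming graphs.
In \emph{NeurIPS}, 2020. arXiv:1908.01087.

\bibitem{tns}
N.~K. Ahmed, N.~Duffield, and R.~A. Rossi.
Temporal network sampling.
arXiv:1910.08657, 2019.

\bibitem{gps}
N.~K. Ahmed, N.~Duffield, T.~L. Willke, and R.~A. Rossi.
On sampling from massive graph streams.
\emph{PVLDB}, 10(11), 2017. arXiv:1703.02625v1.

\bibitem{ck}
E.~Cohen and H.~Kaplan.
Sketch-based estimation of subpopulation-weight.
arXiv:0802.3448, 2008.

\bibitem{simple}
M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang.
Simple analysis of priority sampling.
arXiv:2308.05907, 2023.

\bibitem{dlt}
N.~Duffield, C.~Lund, and M.~Thorup.
Priority sampling for estimation of arbitrary subset sums.
\emph{Journal of the ACM}, 54(6), 2007.

\bibitem{ting}
D.~Ting.
Adaptive threshold sampling.
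In \emph{SIGMOD}, 2022. arXiv:1708.04970.

\end{thebibliography}
\end{document}
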